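# Learning Languages in the Limit from Positive Information with Slowly Growing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that visits only finitely many memory states on each text is as strong as an iterative learner, while a learner with unrestricted states has the full power of Gold's model. We investigate what lies in between, by allowing $f(n)$ new states on the first $n$ data.

For computable learners we obtain an exact hierarchy. Every unbounded computable growth rate is the precise demand of some indexable family, so that even one additional state increases the learning power. The hierarchy persists under all restrictions in an established collection except strong monotonicity, under which it collapses. Even the intersection of all its levels exceeds iterative learning.

Without computability there is a gap instead: if $n-f(n)$ is unbounded, then finitely many states suffice. One Turing jump is enough for this collapse.

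## 1. Introduction

In *inductive inference*, a learner reads an infinite listing (a *text*) of an unknown computably enumerable set (a *language*) and has to find a program enumerating it. How much it must remember depends on the candidate languages. If each candidate consists of the multiples of some number, then the greatest common divisor of the data suffices, and this changes only finitely often. If the candidates are $\mathbb N\setminus\{0\}$ and the finite sets containing $0$, then every new datum has to be recorded, since a $0$ might still come, see [JORS99].

In Gold's model of *explanatory* learning [Gol67], the learner has access to all past data and must converge to a correct conjecture. An *iterative* learner sees only its current conjecture and the current datum. A *bounded memory states* ($\mathbf{BMS}$) learner [CCJS07] sees a state and the current datum. With arbitrarily many states this is Gold's model again. With finitely many states on each text it is equivalent to iterative learning, as remarked in [CCJS07] and proved in greater generality by Kötzing and Seidel [KS20].

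Kötzing and Seidel motivate finiteness as presumably the least one can demand of the use of states. We ask whether this is so. *Does a learner gain anything if it may keep entering new states, but only rarely?* We allow it $f(n)$ new states on the first $n$ data, for almost all $n$. The answer depends on computability.

In Theorem 3.2 we construct, for every unbounded computable rate $f$, an indexable family for which $f(n)$ new states are sufficient and necessary. Hence level $f$ is contained in level $g$ if and only if $f(n)\le g(n)$ for almost all $n$. This remains true under every restriction in the map of [KS20] except strong monotonicity. For strongly monotonic learners, all computable levels with $n-f(n)$ unbounded coincide with iterative learning (Theorem 4.1). In Theorem 4.2 we give a single learner that obeys all unbounded computable rates and learns a collection that is not iteratively learnable.

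For noncomputable learners, finiteness is indeed essentially the least one can demand. By Theorem 5.1, if finitely many states do not suffice, then every learner enters a new state in nearly every step of some text. We also consider learners that have to return to some state infinitely often. They are stronger than iterative learners in the computable setting (Theorem 3.4), but not in the noncomputable one (Corollary 5.3).

The closest earlier model is *priced learning* [JMS15]. It also permits infinitely many memory updates and exceeds iterative learning. There each update has a price depending on the datum, and the total price must be finite. Our bound depends only on time and treats all data alike. Strict hierarchies are known for a constant number of states [CCJS07] and of stored examples [LZ96, CJLZ99]. Bounds on the *size* of the memory content are studied in [FKS95, KS95], whereas we leave the size of a state unrestricted. For recent work on bounded memory, mainly for language generation, see [KMSV26, FPP⁺26]. To our knowledge, the growth of the number of visited states has not been investigated.

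Our simulations build on the insertion of loops into texts from [KS20, Lemma 3.1] and on locking sequences [BB75]. The form of Theorem 3.2 is modelled on the compression theorem of [Blu67].

## 2. Learners, Rates and other Terminology

We mostly use the notation of [KS20]. Let $\varphi_e$ be the $e$-th partial computable function, $W_e$ its domain, and $W_e^t$ the finite part of $W_e$ enumerated within $t$ steps. Let $\Sigma=\mathbb N\cup\{\#\}$, where $\#$ is a pause.

For a sequence $\sigma$ of elements of $\Sigma$, $\mathrm{content}(\sigma)$ is the set of numbers occurring in it, and $\sigma[t]$ is its initial segment of length $t$. Concatenation is written as juxtaposition. A sequence is *over* $L$ if its content is a subset of $L$. An infinite sequence with content $L$ is a *text* for $L$. A collection of languages is *indexable* if it can be listed with uniformly decidable membership.

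**Definition 2.1.** A *learner* $M$ consists of partial functions $s_M:\mathbb N\times\Sigma\to\mathbb N$ and $h_M:\mathbb N\times\Sigma\to\mathbb N\cup\{?\}$ with the same domain. It starts in state $0$. On datum $x$ in state $q$, it outputs $h_M(q,x)$ and moves to $s_M(q,x)$. We write $s_M^*(\sigma)$ for its state after reading $\sigma$. Its *conjecture* $M(\sigma)$ is the last output other than $?$, or $?$ if there is none.

$M$ *learns* $L$ if, for every text $T$ for $L$, all $M(T[n])$ are defined and converge to some $e$ with $W_e=L$. It learns a collection if it learns each member.

Until Section 5, all learners are computable. We freely code finite objects as states. Note that a learner for $L$ is defined on all finite sequences over $L$.

**Definition 2.2.** Let
$$V_M(\sigma)=\{s_M^*(\sigma[t])\mid t\le|\sigma|\},\qquad \nu_M(\sigma)=|V_M(\sigma)|-1 .$$
A datum $x$ is *fresh* after $\sigma$ if $s_M^*(\sigma x)$ is defined and not in $V_M(\sigma)$. Thus $\nu_M(\sigma)$ counts the fresh entries of $\sigma$.

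A *rate* is a function $f:\mathbb N\to\mathbb N$ with $f(0)=0$ and $f(n+1)-f(n)\in\{0,1\}$ for all $n$. It is *proper* if both $f(n)$ and $n-f(n)$ are unbounded.

The function $n\mapsto\nu_M(T[n])$ is itself a rate, which is why we use rates as bounds.

**Definition 2.3.** Let $M$ learn $\mathcal L$ and let $f$ be an unbounded rate. We say that $M$ learns $\mathcal L$

1. *with finitely many states* ($\mathbf{BMS}_*$), if $\nu_M(T[n])$ is bounded;
2. *within $f$* ($\mathbf{BMS}_f$), if $\nu_M(T[n])\le f(n)$ for almost all $n$;
3. *recurrently*, if $M$ visits some state infinitely often on $T$;

in each case for every text $T$ for a language in $\mathcal L$.

We need three restrictions on the conjectures explicitly.

**Definition 2.4.** Let $T$ be a text for $L$ and $h_t=M(T[t])$, disregarding the times with $h_t={?}$. On $T$, the learner $M$ is

1. *strongly monotonic* ($\mathbf{SMon}$), if $W_{h_s}\subseteq W_{h_t}$ for all $s\le t$;
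2. *monotonic* ($\mathbf{Mon}$), if $W_{h_s}\cap L\subseteq W_{h_t}$ for all $s\le t$;
3. *witness-based*, if $\mathrm{content}(T[s])$ meets $W_{h_t}\setminus W_{h_r}$ whenever $r<s\le t$ and $h_r\ne h_s$.

Let $\Delta$ be the collection of restrictions mapped in [KS20]. Besides $\mathbf{Mon}$, $\mathbf{SMon}$ and the trivial restriction, it contains conservative, cautious, weakly monotonic, (strongly) decisive and (strongly) non-U-shaped learning. A witness-based learner satisfies all restrictions in $\Delta\setminus\{\mathbf{Mon},\mathbf{SMon}\}$, see [KS20, Section 2].

By $[\mathbf{TxtBMS}_f\delta\mathbf{Ex}]$ we denote the set of collections learnable within $f$ by a learner obeying $\delta$ on all texts for their members. The notation for $\mathbf{BMS}_*$ and for iterative learners ($\mathbf{It}$) is analogous. For every unbounded rate $f$,
$$[\mathbf{ItTxtEx}]=[\mathbf{TxtBMS}_*\mathbf{Ex}]\subseteq[\mathbf{TxtBMS}_f\mathbf{Ex}]\subseteq[\mathbf{TxtBMS}_{\mathrm{id}}\mathbf{Ex}]=[\mathbf{TxtEx}].$$
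The first equality is [KS20, Lemma 3.1], which also gives it with $\mathbf{SMon}$ added on both sides. For the last equality, store the whole input in the state.

## 3. Relations between Computable Rates

The following lemma lets us force a new state. It is the familiar argument against forgetting a datum. We use four languages rather than two because of the output $?$.

**Lemma 3.1.** *Let $N$ be a learner, not necessarily computable, that learns four distinct languages $D\cup Z_j$ and $D\cup\{x\}\cup Z_j$, $j\in\{1,2\}$. Then, for all finite sequences $\rho,\rho'$ over $D$, the state $s_N^*(\rho x)$ is defined and differs from $s_N^*(\rho')$.*

*Proof.* Let $S_j$ be a text for $D\cup Z_j$. Then $\rho xS_j$ and $\rho'S_j$ are texts for different languages learned by $N$. If the two states were equal, $N$ would produce the same outputs along $S_j$ on both texts. As the limits differ, all these outputs would be $?$. Then $N(\rho')$ would be an index for both $D\cup Z_1$ and $D\cup Z_2$. ∎

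We show that every unbounded computable rate is the exact demand of some family.

**Theorem 3.2.** *For every unbounded computable rate $f$ there is an indexable family $\mathcal L_f$ with the following properties.*

1. *A total witness-based learner learns $\mathcal L_f$ within $f$.*
2. *For every learner $N$ of $\mathcal L_f$ there is a text $T$ for a member of $\mathcal L_f$ with $\nu_N(T[n])\ge f(n)$ for all $n$.*

*There is also a collection, not necessarily indexable, for which (1) and (2) hold and the learner in (1) is in addition monotonic.*

*Proof.* We feed data to $N$ and force a new state whenever $N$ is about to fall behind $f$. The data on which $N$ saves a state are left out of the languages used for forcing later on. Our own learner can stop once it sees such a datum late. Hence a text that keeps it busy has to spend time on presenting all these data early.

*The family.* Let $(N_e)_{e\in\mathbb N}$ be an effective list of all learners. For each $e$ we run a construction in stages, beginning with stage $0$. We mostly suppress $e$ in the notation. If stage $t$ is reached after $r$ computation steps, let
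$$a_t=\langle e,t,r,0\rangle,\qquad z_{t,j}=\langle e,t,r,j\rangle\quad(j\in\{1,2\}),$$
$$D_t=\{a_u\mid u<t,\ a_u\text{ is fresh for }N_e\text{ after }a_0\dots a_{u-1}\},\qquad K_t=\{a_u\mid u<t\}\setminus D_t .$$
Call $t$ *critical* if $|D_t|<f(t+1)$. In stage $t$ we run $N_e$ on $a_0\dots a_t$. Stage $t+1$ is reached if this computation halts and, in case $t$ is critical, $a_t$ turns out fresh. In particular, the sets $K_t$ increase with $t$ and contain no $a_u$ with $u$ critical.

For every $e$, the family $\mathcal L_f$ contains $C_e=\{a_t\mid\text{stage }t\text{ is reached}\}$. For every critical stage $t$ that is reached, it also contains the four *test languages*
$$P_{t,j}=D_t\cup\{z_{t,j}\},\qquad P'_{t,j}=D_t\cup\{a_t,z_{t,j}\}.$$
Because of the entry $r$, we can decide whether a number is some $a_t$ or $z_{t,j}$. If it is, we can compute $D_t$ and $K_t$ and decide whether $t$ is critical. Hence $\mathcal L_f$ is indexable.

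*Proof of (2).* Let $N=N_e$ learn $\mathcal L_f$ and suppose that stage $t$ is reached. Every state in $V_N(a_0\dots a_{t-1})$ can be reached from $0$ by a sequence over $D_t$. This follows by induction, since each new state is entered from an earlier one by a fresh datum.

If $t$ is critical, Lemma 3.1 therefore shows that $a_t$ is fresh. Otherwise, $N$ is defined on $a_0\dots a_t$ because it learns $C_e$. So all stages are reached, and $T=a_0a_1\dots$ is a text for $C_e$ with $\nu_N(T[t])=|D_t|$.

We obtain $|D_t|\ge f(t)$ by induction. For critical $t$ we have $|D_{t+1}|=|D_t|+1\ge f(t+1)$. For other $t$ we have $|D_{t+1}|\ge|D_t|\ge f(t+1)$.

*Proof of (1).* The learner $M$ has states $0$, $\bot$, $[a_t]$ and $[z_{t,j}]$. Let $c_e$ be an index for $C_e$, computed from $e$. Unless one of the following rules says otherwise, $M$ keeps its state and outputs $?$.

- In state $0$, on $a_u$: output $c_e$. If $u$ is critical, move to $[a_u]$.
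- In state $[a_t]$, on $a_u$: if $a_u\in K_t$, move to $\bot$. If $u>t$ is critical, move to $[a_u]$.
- In state $0$ or $[a_t]$ with $t\ne u$, on $z_{u,j}$: output an index for $P_{u,j}$ and move to $[z_{u,j}]$.
- In state $[a_u]$ on $z_{u,j}$, and in state $[z_{u,j}]$ on $a_u$: output an index for $P'_{u,j}$ and move to $\bot$.

A test language of stage $u$ contains no element of $K_u$ and no datum of a later stage. So, when $z_{u,j}$ first appears, $M$ is not in $\bot$, and it is in $[a_u]$ exactly if $a_u$ has appeared. Hence $M$ learns the test languages with finitely many states. Its conjectures on them describe a subsequence of $C_e,P_{u,j},P'_{u,j}$, and the changes are witnessed by $z_{u,j}$ and $a_u$. On texts for $C_e$ its only conjecture is $c_e$.

As $f$ is unbounded, it remains to consider a text $T$ for $C_e$ on which $M$ visits infinitely many states. Then $M$ never enters $\bot$ and passes through $[a_{t_1}],[a_{t_2}],\dots$ with $t_1<t_2<\cdots$. Let $n_k$ be least with $s_M^*(T[n_k])=[a_{t_k}]$. Fix $k$, and put $t=t_k$ and $d=|D_t|$.

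All $t-d$ elements of $K_t$ occur in $T[n_k]$, since a later occurrence would lead to $\bot$. The $k$ data $a_{t_1},\dots,a_{t_k}$ occur there as well and are not in $K_t$. Thus
$$n_k\ge k+t-d=(t+1)-(d+1-k).$$
We have $k\le d+1$ because $a_{t_1},\dots,a_{t_{k-1}}\in D_t$, and $d+1\le f(t+1)$ because $t$ is critical. As $f$ is a rate,
$$f(n_k)\ge f(t+1)-(d+1-k)\ge k .$$
Therefore $\nu_M(T[n])\le f(n)$ for all $n$.

*The monotonic variant.* Call a critical stage *terminal* if it is the last stage reached. Keep only the test languages of terminal stages. Remove $a_t$ from $C_e$ if $t$ is terminal, and drop $C_e$ if it becomes empty. The new $C_e$ is still enumerable uniformly in $e$: for critical $t$, enumerate $a_t$ once stage $t+1$ is reached. Let $c_e$ be an index for it.

The proof of (2) applies, since it only has to rule out a last stage. The proof of (1) applies, since $C_e$ is unchanged whenever it is infinite. Now $C_e$ meets a test language of stage $u$ in exactly $D_u$, and $D_u\subseteq P_{u,j}\subseteq P'_{u,j}$. Hence $M$ is monotonic. ∎

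With this we obtain all inclusions between the computable levels.

**Corollary 3.3.** *Let $\delta\in\Delta\setminus\{\mathbf{SMon}\}$, and let $f,g$ be unbounded rates with $f$ computable. The following are equivalent.*

1. *$f(n)\le g(n)$ for almost all $n$.*
2. *$[\mathbf{TxtBMS}_f\delta\mathbf{Ex}]\subseteq[\mathbf{TxtBMS}_g\delta\mathbf{Ex}]$.*
3. *$[\mathbf{TxtBMS}_f\delta\mathbf{Ex}]\subseteq[\mathbf{TxtBMS}_g\mathbf{Ex}]$.*

*Moreover, $[\mathbf{TxtBMS}_f\delta\mathbf{Ex}]\not\subseteq[\mathbf{ItTxtEx}]$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3). The collections of Theorem 3.2 show that (3) implies (1), and they are not learnable with finitely many states. ∎

The same families show that recurrence is a weak demand on computable learners.

**Theorem 3.4.** *For every proper computable rate $g$, some recurrently learnable indexable family is not in $[\mathbf{TxtBMS}_g\mathbf{Ex}]$.*

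*Proof.* The rate $f(n)=n-\lfloor(n-g(n))/2\rfloor$ is proper and eventually exceeds $g$. Hence $\mathcal L_f$ is not learnable within $g$.

Add the following rule to the learner $M$ above: in state $[a_t]$, on $a_u$ with $u>t$ not critical, move to $0$. On a test language of stage $u$ this rule never applies in state $[a_u]$, so $M$ still learns $\mathcal L_f$. On finite languages it uses finitely many states.

Suppose that no state recurs on some text for $C_e$. From some time on, $M$ is then only in states $[a_t]$, and $t$ tends to infinity. After that time no element of $K=\bigcup_tK_t$ is presented, since it would lead to $\bot$ or to $0$. So $K$ is finite. Every critical $t$ satisfies $t-|K|\le|D_t|<f(t+1)$. As $f$ is proper, only finitely many stages are critical, a contradiction. ∎

## 4. Relations to Iterative Learning

Strong monotonicity has to be excluded in Corollary 3.3. A strongly monotonic conjecture only enumerates elements of the target, so it can supply data that the learner has forgotten.

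**Theorem 4.1.** *For every proper computable rate $f$,*
$$[\mathbf{TxtBMS}_f\mathbf{SMonEx}]=[\mathbf{ItTxtSMonEx}].$$

*Proof.* Let $M$ learn $\mathcal L$ strongly monotonically within $f$. By [KS20, Lemma 3.1], it suffices to give a strongly monotonic learner $N$ with finitely many states. Its states are pairs $(\sigma,e)$, initially $(\epsilon,?)$. On datum $x$, it chooses a block $\lambda$ as follows.

- If $s_M^*(\sigma x)=s_M^*(\sigma[t])$ for some $t\le|\sigma|$, let $\lambda=x\,\sigma(t)\dots\sigma(|\sigma|-1)$. This block leads from $s_M^*(\sigma)$ back to itself, and $\sigma$ stays unchanged.
- Otherwise $x$ is fresh. Call the step an *excess* if $\nu_M(\sigma x)>f(|\sigma|+1)$. If it is an excess and $e\ne{?}$, let $\lambda$ be $x$ followed by a list of $W_e^{|\sigma|}$. If not, let $\lambda=x$. In both cases $\sigma$ is replaced by $\sigma\lambda$.

Then $e$ is replaced by the last output other than $?$ that $M$ produces when reading $\lambda$ from the old state $s_M^*(\sigma)$, if there is one. Finally, $N$ outputs $e$.

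Let $T$ be a text for $L\in\mathcal L$, and let $\hat\sigma$ be the concatenation of all blocks chosen so far. By induction, $\hat\sigma$ is over $L$, $s_M^*(\hat\sigma)=s_M^*(\sigma)$ and $M(\hat\sigma)=e$. Here we use that $W_e\subseteq L$, because $\hat\sigma$ extends to a text for $L$ and $M$ is strongly monotonic.

So the blocks form a text for $L$, and the conjectures of $N$ are a subsequence of those of $M$ on it. Hence $N$ is strongly monotonic and $e$ converges to an index for $L$.

Suppose that $\sigma$ grows to an infinite sequence $S$. If there were only finitely many excesses, almost all entries of $S$ would be fresh, and $n-\nu_M(S[n])$ would be bounded. Since $n-f(n)\to\infty$, almost every extension of $\sigma$ would then be an excess after all. So there are infinitely many excesses. They put every element of $L$ into $S$. Thus $S$ is a text for $L$ with $\nu_M(S[n])>f(n)$ infinitely often, a contradiction. Hence the state of $N$ converges. ∎

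The bound on the states is needed here. Let $E$ be an undecidable language of even numbers. The collection consisting of $E$ and all $E\cup\{2x+1\}$ and $E\cup\{2x,2x+1\}$ is strongly monotonically learnable with full memory. An iterative learner for it would have a *locking sequence* on $E$, that is, a sequence over $E$ after which no data from $E$ change its conjecture [BB75]. After this sequence it would change its conjecture on $2x$ exactly if $2x\notin E$, which would decide $E$.

Next we show that iterative learning is not the intersection of the computable levels.

**Theorem 4.2.** *There are a collection $\mathcal L\notin[\mathbf{ItTxtEx}]$ and a learner $M$ that learns $\mathcal L$ within every unbounded computable rate.*

*Proof.* We combine the idea of Theorem 3.2 with a finite injury construction. Abandoned stages leave data in the language, and these might allow fast growth. The learner $M$ prevents this by being partial.

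Let $F_i(k)$ be one more than the largest value $\varphi_j(k)$, $j\le k$, computed within $i$ steps, and $1$ if there is none. The limit $F(k)=\lim_iF_i(k)$ eventually exceeds every total computable function.

*The construction.* Let $A$ be the set of even numbers. We use two disjoint decidable sets of odd numbers. *End markers* code finite sets. *Flags* code pairs $(N,\sigma)$ of an iterative learner and a finite sequence over $A$.

For each flag we run the following construction, which enumerates a language $C$. We fix computably, for $i\ge1$ and $j\ge0$, distinct even numbers larger than all numbers in $\sigma$: the *probes* $p_{i,j}$ and the *candidates* $m_{i,j}$ of stage $i$. We do so in such a way that they can be recognized and decoded.

Stage $0$ has depth $0$. It lets $\alpha_0$ be $\sigma$ followed by the flag, enumerates the content of $\alpha_0$ into $C$, and runs $N$ on $\alpha_0$.

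The *depth* of stage $i\ge1$ is the least $k\ge1$ such that $k$ exceeds the depth of stage $i-1$ or $F_i(k)\ne F_{i-1}(k)$. Its *parent* is the last earlier stage of depth $k-1$. Its *ancestors* are its parent and the ancestors of its parent. The stages strictly between the parent and $i$ are *skipped by* $i$. Stage $i$ starts with $\alpha$ equal to the sequence of its parent and proceeds as follows.

1. For $j=0,1,\dots$, enumerate $p_{i,j}$ into $C$ and append it to $\alpha$. Call it a *key* if $N$ does not change its conjecture on it. Stop when $F_i(k)$ keys have been found.
2. Search for the least $j$ with $N(\alpha m_{i,j})\ne N(\alpha)$. Enumerate this candidate into $C$ and append it to $\alpha$.
3. Append all elements enumerated into $C$ that do not yet occur in $\alpha$, and run $N$ on the result. This is the sequence $\alpha_i$.

During steps 1 and 2, $\alpha$ contains no datum of a stage skipped by $i$.

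The collection $\mathcal L$ contains $A$ and, for each flag, the following languages.

(a) If the construction gets stuck because $N$ is undefined on a sequence $\beta$, it contains $\mathrm{content}(\beta)\cup\{z\}$, where $z$ is the end marker coding $\mathrm{content}(\beta)$.

(b) Otherwise, suppose that step 2 of some stage $i$ never ends. Let $\alpha^-$ be $\alpha$ without the keys of $i$ and of its ancestors. Then $\mathcal L$ contains
$$Q_b=\mathrm{content}(\alpha^-)\cup\{m_{i,j}\mid j\equiv b \bmod 2\},\qquad b\in\{0,1\}.$$

(c) In all other cases it contains $C$.

Suppose that all stages end. By induction on $k$, only finitely many stages have depth $k$. As the depth rises by at most one per stage, each depth occurs. Let $t_k$ be the last stage of depth $k$. Then $t_{k-1}$ is the parent of $t_k$, and $t_k$ is an ancestor of every later stage. Moreover, $t_k$ has exactly $F(k)$ keys.

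*No iterative learner learns $\mathcal L$.* Suppose that $N$ does. Let $\sigma$ be a locking sequence for $N$ on $A$, and consider the flag of $(N,\sigma)$. Case (a) is impossible. In case (b) we have $N(\alpha^-)=N(\alpha)$, and no candidate of stage $i$ changes this conjecture. So $N$ has the same limit on a text for $Q_0$ and on a text for $Q_1$.

In case (c), suppose first that step 1 of some stage never ends. Then $\alpha$ grows to an infinite sequence on which $N$ changes its conjecture infinitely often. This sequence omits only finitely many elements of $C$, all of them even. Inserting them directly after $\sigma$ does not affect $N$ and gives a text for $C$. If instead all stages end, then $\bigcup_k\alpha_{t_k}$ is a text for $C$ with a change of conjecture in each stage $t_k$. Either way $N$ fails on $C$.

*The learner.* On an end marker $z$, $M$ conjectures the coded set together with $z$ and ignores all further data. Apart from this, it stays in its initial state and conjectures $A$ until a flag appears. It then stores the flag, conjectures the corresponding $C$, and maintains a finite set $S$ of probes and candidates, initially empty.

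Let $i^*$ be the largest stage of an element of $S$, and $0$ if $S$ is empty. A datum $x$ of stage $i$ is *blocked* if $S$ contains a key of an ancestor of $i$. The datum $x$ is added to $S$ exactly if it is not blocked and one of the following holds.

(i) $i>i^*$.

(ii) $i=i^*$ and $x$ is a candidate.

(iii) $i$ is an ancestor of $i^*$ and $x$ is a key.

(iv) $i=i^*$, $S$ contains a datum of a stage skipped by $i$, and $x$ is a key.

Once $S$ contains two candidates of the same stage, $M$ conjectures the $Q_b$ containing them and ignores all further data.

The learner evaluates these conditions by running the construction. On a language in $\mathcal L$, only the last test in (iv) could fail to terminate, and only if $N$ is undefined in step 1 of stage $i$. In that case the language contains no datum of a stage skipped by $i$, so this test is never started. Hence $M$ is defined on all texts for members of $\mathcal L$.

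Clearly $M$ learns $A$ and the languages from (a) with finitely many states. On $Q_b$, infinitely many candidates of the last stage appear after the flag, and none is blocked. So $M$ learns $Q_b$ with finitely many states. On $C$ it keeps the correct conjecture, since $C$ contains at most one candidate of each stage.

*The rate.* It remains to consider a text $T$ for $C$ on which $S$ grows infinitely often. Then all stages end, since otherwise $C$ has only finitely many stages, keys and candidates. No key of any $t_k$ ever enters $S$, as it would block all data of later stages. Consequently, data of the stages $t_k$ are never blocked.

Let $k$ be so large that no datum of stage $t_k$ occurs before the first flag in $T$. Whenever a key of $t_k$ is presented, we have $i^*=t_k$, since otherwise (i) or (iii) would store it. By (iv), $S$ at that time contains no datum of a stage skipped by $t_k$. No such datum is added later, because these stages are smaller than $t_k$ and are not ancestors of any stage $i\ge t_k$.

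So, with finitely many exceptions, $S$ receives only data of the stages $t_k$. It receives at most two from each, one by (i) and one by (ii). Moreover, for large $k$, $i^*$ exceeds $t_k$ only after all $F(k)$ keys of $t_k$ have been presented. Hence there is a constant $c$ such that, for almost all $k$,
$$n\le F(k)\ \Rightarrow\ \nu_M(T[n])\le c+2k .$$

Let $f$ be an unbounded computable rate. Since $F$ dominates all computable functions, $f(F(k-1))\ge3k$ for almost all $k$. For large $n$, the least $k$ with $n\le F(k)$ is large as well, and
$$\nu_M(T[n])\le c+2k\le 3k\le f(F(k-1))\le f(n).\qquad∎$$

Sufficiently slow noncomputable rates do reach iterative learning.

**Lemma 4.3.** *There is an unbounded rate $f$ with $[\mathbf{TxtBMS}_f\mathbf{Ex}]=[\mathbf{ItTxtEx}]$.*

*Proof.* There are countably many pairs $(M,L)$ such that $M$ learns $L$ and visits infinitely many states on some text for $L$. Choose one such text for each pair, and let $g_0,g_1,\dots$ be the resulting unbounded rates. Let $f$ rise from $k$ to $k+1$ only once $g_0,\dots,g_k$ all exceed $k+1$. Then each $g_j$ eventually exceeds $f$, so learning within $f$ implies learning with finitely many states. ∎

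## 5. Relations between Rates for Learners with Oracles

We now allow learners that are partial computable in an oracle $X$. Every learner in the sense of Definition 2.1 is of this kind for some $X$. Conjectures remain ordinary indices, and $X'$ denotes the Turing jump of $X$.

The following theorem shows that a learner either can be replaced by one with finitely many states, or uses almost as many states as possible.

**Theorem 5.1.** *Let the $X$-computable learner $M$ learn $\mathcal L$. At least one of the following holds.*

1. *An $X'$-computable learner learns $\mathcal L$ with finitely many states.*
2. *There is $L\in\mathcal L$ with the following property. For every unbounded nondecreasing $d:\mathbb N\to\mathbb N$ there is a text $T$ for $L$ on which $M$ visits each state only finitely often and $\nu_M(T[n])\ge n-d(n)$ for almost all $n$.*

*Proof.* We build a learner $N$ that stores all data until the oracle certifies that almost all elements of a conjectured language can be forgotten. If $N$ waits for such a certificate forever, we obtain the texts in (2).

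*Preparation.* Add the current conjecture to the state of $M$. On a text for a member of $\mathcal L$, the old and the new states correspond one-to-one once the conjecture has converged. So this changes $\nu_M$ by a bounded amount and does not affect whether some state recurs. We may thus assume that $s_M^*(\sigma)$ determines $M(\sigma)$, provided that we prove (2) with the stronger bound $n-d(n)/2-O(1)$.

Let $U(\sigma)$ be the set of all numbers $x$ for which there are $t\le|\sigma|$ and a finite sequence $\lambda$, a *loop*, with
$$x\in\mathrm{content}(\lambda)\subseteq\mathrm{content}(\sigma)\cup\{x\}\quad\text{and}\quad s_M^*(\sigma[t]\lambda)=s_M^*(\sigma[t]).$$
This set is enumerable in $X$, uniformly in $\sigma$, and grows when $\sigma$ is extended. For finite $H\subseteq U(\sigma)$, inserting one loop for each element of $H$ gives a sequence $\sigma^H$ with the same final state as $\sigma$ and with content $\mathrm{content}(\sigma)\cup H$.

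A *certificate* is a triple $(\tau,y,G)$, where $M(\tau)=e\in\mathbb N$, $y\in\Sigma$ and $G\subseteq U(\tau)$ is finite, such that

(C1) there is no finite sequence $\rho$ over $W_e\setminus G$ with $M(\tau\rho)$ defined and different from $e$;

(C2) there is no $x\in W_e\setminus G$ with $s_M^*(\tau x)$ and $s_M^*(\tau xy)$ both defined and both outside $V_M(\tau)$.

The set of certificates is decidable in $X'$.

*Claim. Let $(\tau,y,G)$ be a certificate with $M(\tau)=e$, and let $\tau$ be over $L\in\mathcal L$. If $L\setminus W_e$ is a finite subset of $U(\tau)$, then $W_e=L$.*

To see this, let $H=(L\setminus W_e)\cup(L\cap G)$. Then $\tau^H$ followed by a text for $L\setminus H$ is a text for $L$. As $L\setminus H\subseteq W_e\setminus G$, condition (C1) shows that $M$ converges to $e$ on it. This proves the claim.

*The learner.* $N$ alternates between open and closed phases and keeps a finite set $D$ of data throughout. It starts in an open phase with $\sigma=\epsilon$ and $D=\varnothing$.

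In an *open phase*, $N$ holds a fixed sequence $\sigma$, adds every number presented to $D$, and counts the steps of the phase. In step $k$ it looks for a certificate $(\tau,y,G)$ with code at most $k$ such that $\tau$ extends $\sigma$ and
$$\mathrm{content}(\tau y)\subseteq D\subseteq W_{M(\tau)}.$$
If there is one, $N$ stores the least, conjectures $e=M(\tau)$ and begins a closed phase.

In a *closed phase*, $N$ discards pauses and elements of $W_e\setminus G$ without changing its state. Any other datum is added to $D$. If this datum is not in $W_e$, then $N$ begins an open phase, whose sequence $\sigma$ is $\tau$ followed by a list of $D$.

This learner is $X'$-computable. Run it on a text for $L\in\mathcal L$, and suppose that the number $x$ is discarded under $(\tau,y,G)$. Since $\tau xy$ is over $L$, $M$ is defined on it. By (C2), one of $\tau x$ and $\tau xy$ leads to a state in $V_M(\tau)$. From there, a final segment of $\tau$ leads back to $s_M^*(\tau)$. So there is a loop at the end of $\tau$ that contains $x$ and is over $D\cup\{x\}$. In particular, $x\in U(\sigma)$ for the sequence $\sigma$ of every later open phase.

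*There are only finitely many phases.* Otherwise, the sequences $\tau_1,\tau_2,\dots$ of the closed phases properly extend each other, and their union contains every number ever stored. At the end of each $\tau_i$, insert the loops for the finitely many numbers discarded in that phase. This gives a text for $L$ on which $M$ conjectures $M(\tau_1),M(\tau_2),\dots$ at arbitrarily late times. All these conjectures are wrong, since each closed phase was ended by a counterexample. This contradicts that $M$ learns $L$.

*If the last phase is closed, then $N$ succeeds.* In this phase only elements of the finite set $G$ are stored, so $N$ uses finitely many states. Every element of $L\setminus W_e$ was discarded in an earlier phase. Hence $L\setminus W_e$ is a finite subset of $U(\tau)$, and the claim gives $W_e=L$.

So (1) holds unless the last phase is open on some text for some $L\in\mathcal L$. We show that this $L$ satisfies (2). Let $\sigma$ be the sequence of that phase, and let $H$ be the set of elements of $L$ that are never stored. Then $H$ is a finite subset of $U(\sigma)$, the sequence $\sigma$ is over $L\setminus H$, and $D$ exhausts $L\setminus H$.

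For every text $S$ for $L\setminus H$, the sequence $\sigma^HS$ is a text for $L$. Hence $M$ converges on $\sigma S$ to an index for $L$. As in [BB75], $\sigma$ has an extension $\sigma_1$ over $L\setminus H$ whose conjecture is not changed by any further extension over $L\setminus H$. Otherwise we could alternate forever between changing the conjecture and presenting the next entry of a text for $L\setminus H$. It follows that $W_{M(\sigma_1)}=L$.

Let $\tau$ be any extension of $\sigma_1$ over $L\setminus H$, and let $y\in(L\setminus H)\cup\{\#\}$. Then $H\subseteq U(\tau)$, and $(\tau,y,H)$ satisfies (C1). It is not a certificate, since otherwise the open phase would end. So (C2) fails, that is,
$$\text{there is }x\in L\setminus H\text{ with }s_M^*(\tau x)\notin V_M(\tau)\text{ and }s_M^*(\tau xy)\notin V_M(\tau).\tag{$*$}$$

Given $d$, let $y_1y_2\dots$ be a text for $L\setminus H$. Starting from $\tau=\sigma_1$, we append blocks. Suppose that $j-1$ long blocks have been appended so far. If $d(|\tau|)\ge2j$, append the *long block* $xy_j$, with $x$ given by $(*)$ for $y=y_j$. Otherwise append the single datum $x$ given by $(*)$ for $y=\#$.

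As $d$ is unbounded, the resulting infinite sequence has content $L\setminus H$. No state visited within a block was visited before that block, so each state is visited finitely often. After $\sigma_1$, only second entries of long blocks can fail to be fresh. Hence at most $|\sigma_1|+d(n)/2$ of the first $n$ entries are not fresh.

Finally, replace the initial segment $\sigma$ by $\sigma^H$. This gives a text $T$ for $L$ and inserts only finitely many steps into the run of $M$. So each state is still visited finitely often, and $\nu_M(T[n])\ge n-d(n)/2-O(1)$. ∎

With this, one jump removes the advantage of all proper rates and of recurrence.

**Corollary 5.2.** *If an $X$-computable learner learns $\mathcal L$ recurrently, or within a proper rate $f$ (computable or not), then an $X'$-computable learner learns $\mathcal L$ with finitely many states.*

*Proof.* Alternative (2) of Theorem 5.1 contradicts recurrence. With $d(n)=\lfloor(n-f(n))/2\rfloor$ it also contradicts learning within $f$. ∎

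By Theorems 3.2 and 3.4, the jump cannot be omitted. An unbounded rate that is not proper agrees almost everywhere with $f_c(n)=\max\{n-c,0\}$ for some $c\in\mathbb N$. Thus the following corollary completes the picture for arbitrary learners.

**Corollary 5.3.** *For learners that need not be computable, learning with finitely many states, recurrent learning and learning within any proper rate are equally powerful. Strictly above this level, the rates $\dots,f_2,f_1,f_0$ give a strictly increasing chain.*

*Proof.* The first statement follows from Corollary 5.2. For the second, consider the collection consisting of $\mathbb N\setminus\{0\}$ and all finite supersets of $\{0,\dots,c\}$. It is learned by storing the set of all numbers seen outside $\{1,\dots,c\}$. The data $1,\dots,c$ occur in every text and are never fresh, so this learner stays within $f_c$.

Now run any learner for this collection on the text $1,2,3,\dots$. For $x>c$, Lemma 3.1 with $D=\{1,\dots,x-1\}$, $Z_1=\{0\}$ and $Z_2=\{0,x+1\}$ shows that $x$ is fresh. So the collection is learnable neither within $f_{c+1}$ nor with finitely many states. ∎

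## 6. Related Open Problems

We have determined all inclusions between the levels given by computable rates, and all inclusions between levels for noncomputable learners. For computable learners, Theorem 4.2 and Lemma 4.3 leave open exactly which noncomputable rates give no more than iterative learning. We also do not know whether the learner in Theorem 4.2 can be made total.

By Corollary 5.2, the halting problem suffices to replace every computable learner with a proper rate by one with finitely many states. It would be interesting to characterize the oracles with this property.

Finally, Corollary 3.3 compares different rates under one restriction. One can also fix a proper rate and ask for the map of all restrictions at that level, and whether this map depends on the rate.
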